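# The Value of a Sampling Budget in Multi-armed Bandits with Graph Information

Claude

*Autonomous unpublished manuscript*

## Abstract

When a bandit has far more arms than can be played, a similarity graph on the arms can still lead the learner to a good one. We determine how good an arm can be found with $T$ plays, on every connected weighted graph, when the mean rewards are drawn from the Gaussian prior that underlies Laplacian regularization. The answer is a formula $\Gamma_T$ in the effective resistances between an arm and a growing random sample of arms. For every $\eta>0$ and every budget above a polylogarithmic threshold, the best expected reward of any adaptive policy is $(1\pm\eta)\Gamma_T\pm O_\eta(\sqrt R)$, where $R$ is the resistance diameter. The leading constant is exact, and the additive term has the order of the largest standard deviation of a reward. We also give a polynomial-time algorithm, **GRAFT** (GRAph Filtering with Thresholds), that attains this value on every graph. These results give the trade-off between the number of plays and the quality of the returned arm, from polylogarithmic budgets up to exhaustive search.

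## 1 Introduction

Recommendation, drug screening and hyperparameter search all ask for one good option out of many more than can be tested. Thaker, Malu, Rao and Dasarathy [1] study this problem when a similarity graph on the options is known. Their algorithm GRUB shares observations across arms through Laplacian-regularized least squares. They bound its sample complexity in terms of resistance distances, and give a lower bound for disjoint unions of cliques.

Behind that work is a basic question: *given a graph and a budget of $T$ plays, how good an arm can be found, and which property of the graph decides this?* We answer it for typical smooth rewards. The estimator of [1] is a posterior mean, and its effective number of plays is a rescaled posterior precision, for one particular prior: the Gaussian free field of the graph. We determine the optimal performance under this prior.

Draw arms $X_1,X_2,\dots$ independently from a law $\nu$. Let $d_k(x)$ be the drop in the effective resistance between arm $x$ and the sample when $X_k$ is added. The value of $T$ plays turns out to be

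$$
\Gamma_T=\min_\nu\max_x\ \mathbb E\,\sup\Big\{\sum_k\sqrt{2v_kd_k(x)}\ :\ v\ge0,\ \ \sum_{k=a}^bv_k\le\log\frac ba+\log\min(a,T)\ \text{ for all }a\le b\Big\}.
$$

**Our Contributions:**

**(a)** We design GRAFT, a branching search that tests harmonic averages of the rewards at increasing resolutions (Section 3), and bound its reward from below (Section 4).

**(b)** We prove a converse for all adaptive policies, valid even without noise. It matches the guarantee of GRAFT on every graph, including the leading constant (Section 5).

**(c)** We show that a suitable $\nu$ can be found in polynomial time. This gives an efficient policy that is Bayes-optimal to leading order (Theorem 5.2).

**(d)** We derive the trade-off between satisficing and maximizing (Section 6), and evaluate it on a family of lattices (Section 7).

### 1.1 Related Work

Spectral bandits [2] and their pure exploration versions [1, 3] assume a bound on the Laplacian energy of the rewards. Kocák and Garivier [3] obtain instance optimality as the error probability tends to zero, a regime in which every arm is played. For general kernels, Ma and Scarlett [4] determine the minimax cumulative regret up to logarithms. These results concern a norm ball and ours concern a prior, so neither implies the other. The prior is standard in learning on graphs [5, 6]. Bayesian optimization provides upper bounds for general Gaussian priors [7] and much stronger ones for Brownian motion [8], but not the optimal value on a given graph.

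With no limit on the budget, the value is the expected maximum of the free field. Talagrand's majorizing measure theorem [9] determines this up to a constant factor, and Ding, Lee and Peres [10] relate it to the cover time. Our min–max formula is modeled on majorizing measures, which have no notion of a budget.

The closest results with a budget concern the continuous random energy model, a free field on a binary tree. Its maximum solves a variational problem [11, 12] that corresponds to ours with $T=\infty$. Addario-Berry and Maillard [13] found the value reachable with a number of queries subexponential in the depth. Legrand and Maillard [14] analyzed beam search near that threshold, and suggested that it is close to optimal for its cost. Those arguments use the independence of disjoint subtrees. To our knowledge, no characterization of the finite-budget value on general graphs was known, even up to a constant factor.

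Several tools are borrowed. Harmonic decomposition with a second moment argument is classical for the planar free field [15]. The particle system is multilevel splitting, or "go with the winners" [16]. Lemma A.2 combines Caccioppoli's identity with the localization idea of [17]. The converse follows the outline of the hardness proof in [13], with Lemmas A.1 and A.2 replacing the tree structure.

## 2 Problem Setup and Notation

Let $G$ be a connected graph on the arms $[n]$, $n\ge2$, with edge weights $\omega_{xy}>0$ and Laplacian $L_G$. Write

$$\langle f,h\rangle=f^\top L_Gh,\qquad \|f\|^2=\sum_{\{x,y\}}\omega_{xy}(f(x)-f(y))^2 .$$

Rewards are measured relative to a reference arm $o$. The mean vector $\mu$ has $\mu_o=0$ and density proportional to $\exp(-\|\mu\|^2/2)$. The degree of smoothness is absorbed into the weights.

We write $r(x,y)$ for the effective resistance, so that $\mathbb E(\mu_x-\mu_y)^2=r(x,y)$. Let $r(x,S)$ be the resistance between $x$ and a set $S$ shorted to one vertex. It equals the variance of $\mu_x-\mu_z$ given all differences of $\mu$ within $S$, for any $z\in S$. Put $R=\max_{x,y}r(x,y)$.

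A play of arm $x$ returns $\mu_x$ plus fresh independent noise from a fixed centered $\sigma$-sub-Gaussian law. We allow $\sigma=0$. A policy makes at most $T$ adaptive, possibly randomized plays and returns an arm $\hat a$. The *value* of the budget is

$$\mathrm{Val}_T=\sup_{\text{policies}}\mathbb E\,\mu_{\hat a}.$$

***P1 (Value of a budget):*** *What is $\mathrm{Val}_T$, and can an efficient policy attain it?*

***P2 ($\zeta$-best arm identification):*** *How many plays are needed to return an arm that is within $\zeta$ of the best in expectation?*

Throughout, $\eta\in(0,10^{-3}]$ is an accuracy parameter. The letter $C$ denotes absolute constants, and $C_\eta$ denotes constants depending only on $\eta$. We assume that

$$T\ge\Lambda^{C_\eta},\qquad \Lambda=2+\log n+\sigma^2/R,\tag{1}$$

for a sufficiently large $C_\eta$. Let $\mathcal P$ be the set of laws $\nu$ on $[n]$ with $\nu_x\ge n^{-2}$ for all $x$. We write $\bar\Phi$ for the standard normal upper tail and $|\cdot|$ for the Euclidean norm.

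## 3 The GRAFT Algorithm

GRAFT splits the reward of each arm into independent increments, from coarse to fine. It keeps a population of candidate arms, discards those whose current increment is small, and replaces each survivor by many similar arms. In this section we rescale so that $R=1$.

### 3.1 Leveraging Graph Side Information

Fix $\nu\in\mathcal P$ and draw *landmarks* $X_1,X_2,\dots$ independently from $\nu$. Drawing a landmark does not cost a play. Starting from a large constant $t_0=t_0(\eta)$, define

$$\tau_j=\min(t_{j-1},\log T),\qquad t_j=t_{j-1}+\eta\tau_j,\qquad D_j=e^{\eta\tau_j},\qquad S_j=\{X_k:k\le e^{t_j}\}.$$

The last stage $J$ is the first $j\ge1$ with $t_j\ge4\log n$.

Given the landmarks, $\xi=\mu-\mu_{X_1}$ is a standard Gaussian vector in the space $\mathcal H=\{f:f(X_1)=0\}$ with inner product $\langle\cdot,\cdot\rangle$. Let $g_x\in\mathcal H$ satisfy $\langle g_x,f\rangle=f(x)$ for all $f\in\mathcal H$. Let $P_U$ be the orthogonal projection onto the span of $\{g_z:z\in U\}$. Let $H_U(x,\cdot)$ be the law of the first point of $U\cup\{X_1\}$ visited by the random walk from $x$. By the Dirichlet principle [18, Chapter 2],

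$$(P_Uf)(x)=\sum_zH_U(x,z)f(z),\qquad P_Ug_x=\sum_zH_U(x,z)g_z.\tag{2}$$

Write $P_j$ and $H_j$ when $U=S_j$. The $j$-th increment of arm $x$ is $\langle\xi,\psi_{j,x}\rangle$, where

$$\psi_{j,x}=(P_j-P_{j-1})g_x .$$

Increments of different stages are independent. By (2), each is a difference of two averages of rewards, so it can be estimated with few plays however large $S_j$ is.

The algorithm has three blocks.

**Clustering:** Let $\mathcal N_j$ be a maximal $D_j^{-4}$-separated set of arms for the pseudodistance $\|P_j(g_x-g_y)\|$. Put $c_{J+1}(x)=x$. Going down in $j$, let $c_j(x)$ be the point of $\mathcal N_j$ nearest to $c_{j+1}(x)$ in that pseudodistance, with ties broken by index. Thus $c_j(x)$ determines $c_i(x)$ for $i\le j$. Set

$$\bar\psi_{j,x}=\psi_{j,c_j(x)},\qquad \mathcal C_j(x)=\{y:\bar\psi_{j,x}(y)>2D_j^{-3}\}.$$

Stage $j$ is *live* for $x$ if

$$\|\bar\psi_{j,x}\|\ge D_j^{-1}\quad\text{and}\quad\nu(\mathcal C_j(x))\le D_j^5e^{-t_j}.$$

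In that case put $s_j(x)=\|\bar\psi_{j,x}\|$ and $Z_j(x)=\langle\xi,\bar\psi_{j,x}\rangle/s_j(x)$. Otherwise put $s_j(x)=Z_j(x)=0$.

**Scheduling:** For $1\le i\le l\le J$, let

$$B(i,l)=t_l-t_{i-1}+\tau_i=t_l-(t_{i-1}-\log T)_+ ,$$

$$\mathcal U=\Big\{u\in\mathbb R_+^J:\ \sum_{j=i}^lu_j\le B(i,l)\ \text{ for all }i\le l\Big\}.$$

Let $u(x)$ be the lexicographically first maximizer of $\sum_js_j(x)\sqrt{2u_j}$ among the integer vectors of $\mathcal U$. It vanishes at stages that are not live. Define branching numbers and thresholds by

$$b_j(x)=\lfloor e^{(1-30\eta)u_j(x)}\rfloor,\qquad \bar\Phi(z_j(x))=1/b_j(x),$$

with $z_j(x)=-\infty$ if $b_j(x)=1$. The *class* $A_j(x)$ is the set of arms that share the values of $c_j,u_1,\dots,u_j$ with $x$.

**Bad arm elimination:** This is the only block that plays arms. It consists of steps 2–4 below.

> **Algorithm 1: GRAFT.** Input: $G,T,\eta,\nu$.
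>
> 1. Draw the landmarks and compute the clusters and schedules. Put $N=\lceil T^{1-7\eta}\rceil$ and $m=\lceil T^{5\eta}\rceil$.
> 2. Create $N$ particles at independent arms drawn from $\nu$.
> 3. For $j=1,\dots,J$, do the following for each current particle, at arm $x$.
>    - If $b_j(x)\ge2$, play $m$ independent arms from $H_j(c_j(x),\cdot)$ and $m$ from $H_{j-1}(c_j(x),\cdot)$. Estimate $Z_j(x)$ by the difference of the two sample means, divided by $s_j(x)$. Delete the particle if the estimate is below $z_j(x)-T^{-\eta}$.
>    - If the particle survives, replace it by $b_j(x)$ particles drawn independently from $\nu(\cdot\mid A_j(x))$.
> 4. Play $X_1$ and the arm of each remaining particle $m$ times. Return the one with the largest sample mean.
>
> If more than $NT^\eta$ particles would be created in total, stop and return $X_1$.

The number of plays is at most $2m(NT^\eta+1)\le16T^{1-\eta}\le T$.

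## 4 Theoretical Analysis of GRAFT

### 4.1 Resistance Profile and Search Gain

**Definition 4.1 (Resistance Profile).** For an arm $x$ and $k\ge2$, let

$$d_k(x)=r(x,\{X_1,\dots,X_{k-1}\})-r(x,\{X_1,\dots,X_k\})\ge0 .$$

**Definition 4.2 (Search Gain).** Let $\mathcal V_T$ be the set of nonnegative sequences $(v_k)_{k\ge2}$ with

$$\sum_{k=a}^bv_k\le\log\frac ba+\log\min(a,T)\qquad\text{for all }2\le a\le b.\tag{3}$$

Define

$$\mathfrak G_T(x,\nu)=\mathbb E\sup_{v\in\mathcal V_T}\sum_k\sqrt{2v_kd_k(x)},\qquad \Gamma_T=\min_{\nu\in\mathcal P}\max_{x\in[n]}\mathfrak G_T(x,\nu).$$

The expectation is over the landmarks, and no rewards appear in the definition. It can be read as follows. Keeping the top $e^{-v}$ fraction of Gaussian increments of variance $d$ gains about $\sqrt{2vd}$. Refining from $a$ to $b$ landmarks multiplies the number of distinguishable candidates by about $b/a$. A policy can hold only about $\min(a,T)$ candidates at resolution $a$. Condition (3) says that selection never exhausts the candidates.

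### 4.2 Sampling policy performance

**Theorem 4.3 (GRAFT Performance).** *Assume (1). For every $\nu\in\mathcal P$, GRAFT makes at most $T$ plays, uses $C_\eta\,\mathrm{poly}(n,T)$ real arithmetic operations, and returns an arm with*

$$\mathbb E\mu_{\hat a}\ge(1-C\eta)\sum_x\nu_x\,\mathfrak G_T(x,\nu)-C_\eta\sqrt R .$$

The proof is in Appendix C.

## 5 Lower Bounds

Every law $\nu$ also certifies a limit on all policies, and hence a lower bound on the number of plays needed to reach a given reward.

**Theorem 5.1.** *Assume (1). For every $\nu\in\mathcal P$ and every policy with at most $T$ plays,*

$$\mathbb E\mu_{\hat a}\le(1+C\eta)\sum_x\mathbb P(\hat a=x)\,\mathfrak G_T(x,\nu)+C_\eta\sqrt R .$$

Together with Theorem 4.3, this gives our main result.

**Theorem 5.2 (Value of a Budget).** *For every connected weighted graph and every $T$ satisfying (1),*

$$\big|\mathrm{Val}_T-\Gamma_T\big|\le C\eta\,\Gamma_T+C_\eta\sqrt R .$$

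*Moreover, there is a policy that is given only $(G,T,\eta)$, uses $C_\eta\,\mathrm{poly}(n,T)$ real arithmetic operations, and has $\mathbb E\mu_{\hat a}\ge(1-C\eta)\mathrm{Val}_T-C_\eta\sqrt R$.*

The proofs are in Appendices D and E. In particular, $\mathrm{Val}_T/\Gamma_T\to1$ along every sequence of instances with $\log T/\log\Lambda\to\infty$ and $\Gamma_T/\sqrt R\to\infty$.

**Remark 5.3.** If $G$ is vertex-transitive and $\nu$ is uniform, then $\mathfrak G_T(x,\nu)$ does not depend on $x$. Theorems 4.3 and 5.1 then match directly, with no optimization over $\nu$.

## 6 $\zeta$-best-arm identification

Let $\zeta_T=\mathbb E\max_x\mu_x-\mathrm{Val}_T$ be the smallest expected suboptimality achievable with $T$ plays. Define $\Gamma_\infty$ by taking $T=\infty$ in (3).

**Corollary 6.1.** *Assume (1). Then*

$$\big|\zeta_T-(\Gamma_\infty-\Gamma_T)\big|\le C\eta\,\Gamma_\infty+C_\eta\sqrt R .$$

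*Furthermore, for every $T'\ge T$,*

$$\mathrm{Val}_T\ge(1-C\eta)\sqrt{\frac{\log T}{\log T'}}\;\mathrm{Val}_{T'}-C_\eta\sqrt R .$$

The first statement answers P2 up to the stated error in $\zeta$. The second says that on any graph, squaring the budget improves the value by at most a factor $\sqrt2$ to leading order.

## 7 An Example

Take a square two-dimensional torus with edge resistances $4\pi$. Attach a pendant arm to each vertex through a resistance $\beta\log n$, where $n$ is the total number of arms and $\beta\ge0$ is fixed. For $\beta=0$, attach nothing. A pendant arm has a spatially smooth reward plus an independent individual effect.

**Proposition 7.1.** *Let $\sigma=O(1)$, $\log T/\log\log n\to\infty$ and $\log T/\log n\to\alpha\in[0,1]$. Then*

$$\frac{\mathrm{Val}_T}{\log n}\longrightarrow\sqrt2\,\max_{0\le s\le\alpha}\big(\sqrt{1-s}+\sqrt{\beta s}\big).$$

Thus $n^{o(1)}$ plays collect a fraction $(1+\beta)^{-1/2}$ of the expected maximum. Collecting all of it to leading order takes $n^{\beta/(1+\beta)+o(1)}$ plays. The proof is in Appendix F.

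## 8 Discussion

Under the prior behind Laplacian regularization, the benefit of a similarity graph is determined by how the resistance from an arm to a random sample decays as the sample grows. The budget enters only through the term $\min(a,T)$ in (3).

**Future Work and Limitations.** The guarantees are averages over a known prior. They do not cover worst-case rewards or a misspecified graph. The additive error leaves open the leading constant when $\Gamma_T=O(\sqrt R)$, as on a path, and the cost of identifying the exact best arm. The exponent in (1) is large, and we make no claim that GRAFT is practical as stated.

# Appendix

Appendix A proves the two facts about graphs on which the argument rests. Appendix B analyzes the clusters and schedules. Appendices C–F prove the results of Sections 4–7.

In Appendices A–E we take $R=1$. Then $\|g_x\|\le1$, and $|f(x)-f(y)|\le\|f\|$ for every function $f$.

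Choose $t_0\ge\eta^{-3}$ so that $e^{\eta t}\ge(2t/\eta)^{10}$ for all $t\ge t_0$. Since $t_J\le2t_0+8\log n$, the exponent in (1) can be chosen so that $\log T\ge t_0$ and $T^\eta\ge(\Lambda t_J/\eta)^{10}$. Then $j\le t_j$, the $D_j$ are nondecreasing, and

$$(t_j/\eta)^{10}\le D_j=e^{t_j-t_{j-1}}\le T^\eta,\qquad\sum_{j=1}^Jt_j^2D_j^{-1/2}\le\eta^4.\tag{4}$$

Directly from the definition of $B$,

$$B(1,l)=t_l,\qquad B(j,j)\le2\tau_j,\qquad B(i,l)\ge\tau_l,\qquad B(i,l)\ge(l-i+1)\eta^{-2}.\tag{5}$$

We use the following standard Gaussian estimates.

**(G1)** For $z,\delta\ge0$, we have $\bar\Phi(z-\delta)\le e^{\delta(z+1)}\bar\Phi(z)$. If $\bar\Phi(z)=1/b$ with $b\ge2$, then $\sqrt{2\log b}-3\le z\le\sqrt{2\log b}$. A standard normal conditioned to exceed a threshold has variance at most $1$.

**(G2)** Any $M$ centered Gaussian vectors $V_i\in\mathbb R^k$ with covariances $\preceq I$ satisfy $\mathbb E\max_i|V_i|^2\le C(k+\log M)$. Hence, if $f$ is selected in any way from at most $M$ vectors determined by the landmarks, Cauchy–Schwarz gives

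$$\mathbb E\langle\xi,f\rangle\le C\sqrt{(1+\log M)\,\mathbb E\|f\|^2}.$$

## A Resistance Estimates

For $S\ni X_1$, the Green function killed on $S$ is

$$g^S(x,y)=\langle(I-P_S)g_x,g_y\rangle=\mathbb P_x(\text{the walk hits }y\text{ before }S)\;r(y,S).$$

It is symmetric, lies in $[0,1]$, and decreases as $S$ grows. Consequently,

$$\psi_{j,x}(y)=\langle\psi_{j,x},\psi_{j,y}\rangle=g^{S_{j-1}}(x,y)-g^{S_j}(x,y)\in\big[0,\,g^{S_{j-1}}(x,y)\big].\tag{6}$$

The first lemma says that random landmarks screen any fixed arm from most other arms.

**Lemma A.1.** *For every arm $z$, we have $\mathbb E\sum_y\nu_y\,g^{S_j}(z,y)\le e^{-t_j}$.*

*Proof.* Let $k=\lfloor e^{t_j}\rfloor$. The left side is at most the probability that the walk from $z$ hits $X_{k+1}$ strictly before all of $X_1,\dots,X_k$. The $k+1$ events that a given one of these landmarks is hit strictly first are disjoint and equally likely. So the probability is at most $1/(k+1)$. ∎

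The second lemma says that a region contains not many more distinguishable arms than landmarks. A volume bound would be exponential in the number of landmarks, whereas this one is linear.

**Lemma A.2.** *Let $X_1\in S$, $\phi:[n]\to[0,1]$ and $\theta,\epsilon>0$. Suppose that $M\ge2$ arms $x_1,\dots,x_M$ satisfy $\phi(x_i)\ge\theta$ and $\|P_S(g_{x_i}-g_{x_k})\|\ge\epsilon$ for $i\ne k$. Then*

$$M\le\frac{32}{\theta^2\epsilon^2}\Big(\|\phi\|^2+\sum_{x\in S}\phi(x)^2\Big).$$

*Proof.* Let $(f_a)$ be an orthonormal basis of the range of $P_S$, and put $F(x)=(f_a(x))_a$. Then $|F(x)|\le1$ and $|F(x)-F(y)|=\|P_S(g_x-g_y)\|$. On each edge, every function $f$ satisfies

$$(\phi_xf_x-\phi_yf_y)^2=(f_x-f_y)(\phi_x^2f_x-\phi_y^2f_y)+f_xf_y(\phi_x-\phi_y)^2 .$$

Summing over the weighted edges and over the basis gives

$$\sum_a\|\phi f_a\|^2\le\sum_a\langle f_a,\phi^2f_a\rangle+\|\phi\|^2 .$$

The sum on the right is the trace of the operator $f\mapsto P_S(\phi^2f)$ on $\mathcal H$. By (2), its diagonal entries in the basis of vertex indicators are $H_S(x,x)\phi(x)^2=\mathbf 1\{x\in S\}\phi(x)^2$. Hence the coordinates of $\tilde F=(\phi,\phi F)$ have total energy

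$$\mathcal E\le2\|\phi\|^2+\sum_{x\in S}\phi(x)^2 .$$

If $\phi(x)\ge\theta$, then

$$\theta|F(x)-F(y)|\le|\phi_xF(x)-\phi_yF(y)|+|\phi_x-\phi_y|\le\sqrt2\,|\tilde F(x)-\tilde F(y)|.$$

So the points $\tilde F(x_i)$ are $\delta$-separated, with $\delta=\theta\epsilon/\sqrt2$.

The functions $h_i=(\delta/2-|\tilde F-\tilde F(x_i)|)_+$ have disjoint supports and are $1$-Lipschitz in $\tilde F$. Each edge meets at most two supports, so $\sum_i\|h_i\|^2\le2\mathcal E$. Each $h_i$ takes both values $\delta/2$ and $0$, so $\|h_i\|^2\ge\delta^2/4$. Therefore $M\le8\mathcal E/\delta^2$. ∎

## B Clusters and Schedules

Lemma A.2 with $\phi\equiv1$ gives the first bound below. The second follows from $P_j=P_jP_l$ for $l\ge j$ and $\sum_{l\ge j}D_l^{-4}\le D_j^{-3}$.

$$|\mathcal N_j|\le D_j^9e^{t_j},\qquad\|\bar\psi_{j,x}-\psi_{j,c_l(x)}\|\le D_j^{-3}\quad(j\le l\le J+1).\tag{7}$$

The second bound also holds in the supremum norm. Since $\sum_j\|\psi_{j,x}\|^2\le1$, it implies $|s(x)|\le2$.

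Define $\Psi(s)=\max_{u\in\mathcal U}\sum_js_j\sqrt{2u_j}$. By (5), the constant vector $\eta^{-2}$ lies in $\mathcal U$, and every $u\in\mathcal U$ has sum at most $t_J$. Thus

$$\sum_js_j(x)\le\eta\,\Psi(s(x)),\qquad\Psi(s(x))\le\sqrt{8t_J}.\tag{8}$$

Rounding a maximizer down to integers loses at most $2\sum_js_j(x)$. Hence

$$(1-2\eta)\Psi(s(x))\le\sum_js_j(x)\sqrt{2u_j(x)}\le\Psi(s(x)).\tag{9}$$

**Lemma B.1.** *For each fixed $x$ and $j$, we have $\mathbb P\big(\nu(\mathcal C_j(x))>D_j^5e^{-t_j}\big)\le1/D_j$.*

*Proof.* By (6) and (7), $y\in\mathcal C_j(x)$ implies $g^{S_{j-1}}(x,y)>D_j^{-3}$. Lemma A.1 then gives $\mathbb E\nu(\mathcal C_j(x))\le D_j^3e^{-t_{j-1}}=D_j^4e^{-t_j}$. Apply Markov's inequality. ∎

**Lemma B.2.** *For every arm $x$, we have $\mathfrak G_T(x,\nu)\le2\sqrt{\log n}$ and*

$$(1-2\eta)\,\mathbb E\Psi(s(x))-1\le\mathfrak G_T(x,\nu)\le\mathbb E\Psi(s(x))+C_\eta .$$

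*Proof.* Let $\kappa$ be the first $k$ with $X_k=x$, so that $\mathbb E\kappa\le n^2$. We have $\sum_kd_k\le1$, and $d_k=0$ for $k>\kappa$. By Cauchy–Schwarz, the supremum in Definition 4.2 is at most $\sqrt{2\log\kappa}$. This proves the first claim. Also,

$$\mathbb E\big[\sqrt{2\log\kappa};\ \kappa>K\big]\le2n\sqrt{(\log n)/K}.\tag{10}$$

So the indices $k>e^{t_J}$ contribute at most $1$ in expectation. The indices $k\le e^{t_0}$ contribute at most $\sqrt{2t_0}$.

Let $I_j=\{k:e^{t_{j-1}}<k\le e^{t_j}\}$ and $w_j=\sum_{k\in I_j}d_k=\|\psi_{j,x}\|^2$. The right side of (3) equals $\log b-(\log a-\log T)_+$. So the block sums of any $v\in\mathcal V_T$ lie in $\mathcal U$. By Cauchy–Schwarz, the blocks contribute at most $\Psi(\sqrt w)$.

Conversely, given $u\in\mathcal U$, put $v_k=(1-2\eta)u_jd_k/w_j$ on each $I_j$ with $w_j>0$, and $v_k=0$ elsewhere. It suffices to check (3) for $a\in I_i$ and $b\in I_l$. There, by (5),

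$$\log b-(\log a-\log T)_+\ge B(i,l)-2\eta\tau_l\ge(1-2\eta)B(i,l).$$

So $v\in\mathcal V_T$, and the supremum is at least $(1-2\eta)\Psi(\sqrt w)$.

Finally, (7) and Lemma B.1 give $\mathbb E|s_j-\sqrt{w_j}|\le3/D_j$. Since $u_j\le2\tau_j$ on $\mathcal U$, (4) yields $\mathbb E|\Psi(s)-\Psi(\sqrt w)|\le1$. ∎

**Lemma B.3.** *There are at most $D_j^{10}e^{t_j}$ classes at stage $j$. The schedules can be computed in polynomial time.*

*Proof.* Define the slack

$$h_j(u)=\min_{i\le j}\Big[B(i,j)-\sum_{k=i}^ju_k\Big].$$

It obeys $h_j=\min(h_{j-1},\tau_j)+\eta\tau_j-u_j$, with $h_0=\infty$. A nonnegative $u$ lies in $\mathcal U$ exactly when all its slacks are nonnegative. For integer $u\in\mathcal U$, the slack $h_j$ lies in $[0,2\tau_j]$ and differs from some $B(i,j)$ by an integer. So it takes at most $j(2\tau_j+1)\le D_j$ values. Dynamic programming over the pairs $(j,h_j)$ computes $u(x)$.

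Replacing the prefix $(u_1,\dots,u_j)$ by another feasible prefix with the same slack $h_j$ preserves feasibility. Hence the prefix of $u(x)$ is the lexicographically first optimal prefix with its slack. It is therefore determined by $h_j$ and $s_1(x),\dots,s_j(x)$, and so by $h_j$ and $c_j(x)$. Now use (7). ∎

## C GRAFT Performance

*Proof of Theorem 4.3.* The running time follows from Lemma B.3 and $e^{t_J}\le C_\eta n^8$.

In Steps 1–3, condition on the landmarks. Consider the *ideal process*, which has no cap and keeps a particle exactly when $Z_j(x)\ge z_j(x)$. Let $n_x$ be its final number of particles at $x$, and put $W=N^{-1}\sum_xn_x$.

**Step 1: first moment.** Put

$$Y_j(x)=b_j(x)\mathbf 1\{Z_j(x)\ge z_j(x)\},\qquad Y(x)=\prod_jY_j(x).$$

Each $Y_j(x)$ has mean one, and the families $Y_j(\cdot)$ are independent across $j$. The functions $Y_1,\dots,Y_j$ are constant on each class of stage $j$, so resampling within classes preserves the expected particle density. By induction on the stage,

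$$\mathbb E[n_x\mid\xi]=N\nu_xY(x).$$

Let $Q_x$ be the probability law with density $n_x/(N\nu_x)$. Under $Q_x$, the vector $\xi$ is a standard Gaussian whose coordinates along the orthonormal vectors $\bar\psi_{j,x}/s_j(x)$, for live $j$, are conditioned to exceed $z_j(x)$. By (G1), $\xi(x)$ has variance at most $1$ under $Q_x$.

At a live stage, (7) gives

$$\langle g_x,\bar\psi_{j,x}\rangle/s_j\ge s_j-D_j^{-3}\ge(1-\eta)s_j .$$

By (G1), the conditioned coordinate has mean at least $\big((1-30\eta)\sqrt{2u_j}-5\big)_+$. With (8) and (9), this gives

$$M_x:=\mathbb E_{Q_x}\xi(x)\ge(1-C\eta)\Psi(s(x)).\tag{11}$$

**Step 2: second moment.** Let $\chi_j(x,y)=\mathbb E[Y_j(x)Y_j(y)]$. Always $\chi_j\le b_j(x)$, and $\chi_j=1$ if $b_j(x)=1$ or $b_j(y)=1$.

Suppose that both branching numbers exceed one and $y\notin\mathcal C_j(x)$. By (6) and (7),

$$0\le\langle\bar\psi_{j,x},\bar\psi_{j,y}\rangle\le\bar\psi_{j,x}(y)+D_j^{-3}\le3D_j^{-3}.$$

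So $Z_j(x)$ and $Z_j(y)$ have correlation $\varrho\in[0,3/D_j]$. Their joint density is at most $\sqrt{(1+\varrho)/(1-\varrho)}$ times that of two independent normals of variance $1+\varrho$. Both thresholds lie in $[0,2\sqrt{\tau_j}]$, so (G1) gives $\chi_j\le\exp(C\tau_j/D_j)$.

Splitting according to the last live stage $l$ with $y\in\mathcal C_l(x)$, and using (4), we obtain for every $k\ge0$

$$\prod_{j>k}\chi_j(x,y)\le(1+C\eta)\Big[1+\sum_{\substack{l>k\\ l\text{ live for }x}}\mathbf 1\{y\in\mathcal C_l(x)\}\prod_{j=k+1}^lb_j(x)\Big].\tag{12}$$

Two final particles are identical, or descend from different initial particles, or descend from different children of one survivor of some stage $k$. Counting these cases gives

$$\mathbb E_{Q_x}W\le\frac1N+\sum_y\nu_y\prod_j\chi_j(x,y)+\frac1N\sum_{k=1}^Jb_k(x)\sum_y\nu(y\mid A_k(x))\prod_{j>k}\chi_j(x,y).\tag{13}$$

The schedule guarantees $\prod_{j=k}^lb_j(x)\le e^{(1-30\eta)B(k,l)}$. By (12) and liveness, the middle term of (13) is at most

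$$(1+C\eta)\Big[1+\sum_lD_l^5e^{-30\eta t_l}\Big]\le1+C\eta .$$

Call $x$ *typical* if $\nu(A_k(x))\ge T^{-11\eta}e^{-t_k}$ for all $k$. By Lemma B.3, the atypical arms have total mass at most $JT^{-\eta}$. Since $B(k,l)\le t_l-t_k+(1+\eta)\log T$, we have $b_k(x)\le T^{1-29\eta}$. For typical $x$ and live $l>k$, we also have

$$\frac{\nu(\mathcal C_l(x))}{\nu(A_k(x))}\prod_{j=k}^lb_j(x)\le T^{16\eta}e^{t_k-t_l}\cdot e^{t_l-t_k}T^{1-29\eta}=T^{1-13\eta}.$$

So the last term of (13) is at most $CJ^2T^{-6\eta}$. Hence $\mathbb E_{Q_x}W\le1+C\eta$ for typical $x$.

**Step 3: reward of the ideal process.** Let $\xi^*$ be the largest value of $\xi$ among $X_1$ and the final particles. Since $\xi(X_1)=0$, it is at least the average of $\xi_+$ over those particles. By Cauchy–Schwarz,

$$\mathbb E\xi^*\ge\sum_x\nu_x\,\mathbb E_{Q_x}\frac{\xi(x)_+}{W}\ge\sum_x\nu_x\frac{\big(\mathbb E_{Q_x}\sqrt{\xi(x)_+}\big)^2}{\mathbb E_{Q_x}W}.$$

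The numerator is at least $M_x-2$. This is trivial for $M_x<1$. Otherwise it follows from $|\sqrt{a_+}-\sqrt{M_x}|\le|a-M_x|/\sqrt{M_x}$ and the variance bound of Step 1. By (8), dropping the atypical arms costs at most $1$. So (11) gives

$$\mathbb E\xi^*\ge(1-C\eta)\sum_x\nu_x\Psi(s(x))-3.\tag{14}$$

**Step 4: estimation and the cap.** Give each potential particle its own offspring draws and its own estimation randomness. This couples the ideal process, the actual process, and a *lenient process* that has no cap and keeps a particle when $Z_j(x)\ge z_j(x)-2T^{-\eta}$.

By the argument of Step 1 and (G1), each generation of the lenient process has expected size at most

$$N\exp\Big(2T^{-\eta}\sum_j(2\sqrt{\tau_j}+1)\Big)\le2N .$$

Its total size therefore exceeds the cap with probability at most $4JT^{-\eta}\le1/\Lambda$.

With probability at least $1-1/\Lambda$, we have $\max_x|\mu_x|\le2\sqrt\Lambda$. Given such a $\mu$, each estimate in steps 3 and 4 of the algorithm is unbiased, by (2). It is sub-Gaussian with variance proxy at most $10\Lambda T^{2\eta}/m$. So its error exceeds $T^{-\eta}$ with probability at most $2\exp(-T^\eta/(20\Lambda))\le T^{-2}$. The expected number of such errors, over $X_1$ and all lenient particles, is at most $(4NJ+1)T^{-2}\le1/\Lambda$.

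Hence, outside an event of probability $3/\Lambda$, the actual process contains the ideal one, is contained in the lenient one, and respects the cap. It then returns an arm with $\xi(\hat a)\ge\xi^*-2T^{-\eta}$. On the exceptional event the loss is at most $2\max_x|\mu_x|$. By (G2) and Cauchy–Schwarz, this costs at most $C$ in expectation.

Finally, $\mathbb E\mu_{\hat a}=\mathbb E\xi(\hat a)$ because $\mathbb E\mu_{X_1}=0$. Average (14) over the landmarks and apply Lemma B.2. ∎

## D Lower Bounds

*Proof of Theorem 5.1.* Draw the landmarks independently of $\mu$, the noise and the policy's random seed. They are then independent of all arms that the policy plays or returns. Again $\mathbb E\mu_{\hat a}=\mathbb E\xi(\hat a)$.

**Step 1: reduction to live increments.** Telescoping gives

$$g_x=P_0g_x+(I-P_J)g_x+\sum_{l=1}^J(P_l-P_0)\big(g_{c_{l+1}(x)}-g_{c_l(x)}\big)+\sum_{j=1}^J\bar\psi_{j,x}.$$

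Put $x=\hat a$, pair with $\xi$, and take expectations.

- By (2), the first term is at most $\max_{S_0}\xi$, whose mean is at most $\sqrt{2t_0}$.
- The second vector has mean square norm at most $\mathbb P(\hat a\notin S_J)\le n^{-2}$, and takes at most $n$ values.
- The $l$-th vector in the first sum has norm at most $D_l^{-4}$, and takes at most $e^{2t_l}$ values.
- By Lemma B.1, $\bar\psi_{j,\hat a}\mathbf 1\{j\text{ not live}\}$ has mean square norm at most $2/D_j$. It takes at most $e^{2t_j}$ values.

By (G2) and (4),

$$\mathbb E\mu_{\hat a}\le\mathbb E\sum_js_j(\hat a)Z_j(\hat a)+C_\eta.\tag{15}$$

**Step 2: constraints on the returned arm.** Say that the window $[i,l]$ *fails* if

$$\tfrac12\sum_{j=i}^lZ_j(\hat a)^2>(1+40\eta)B(i,l).$$

We claim that this has probability at most $2/D_l$.

Write $B=B(i,l)$ and $k=l-i+1$. A centered Gaussian vector $V\in\mathbb R^k$ with covariance $\preceq I$ has $\mathbb Ee^{(1-\eta)|V|^2/2}\le\eta^{-k/2}\le e^{\eta B}$, by (5). Hence

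$$\mathbb P\big(\tfrac12|V|^2>(1+30\eta)B\big)\le e^{-(1+27\eta)B}\le D_l^{-27}e^{-B}.\tag{16}$$

The vector $Z=(Z_i(x),\dots,Z_l(x))$ has covariance $\preceq I$ and depends on $x$ only through the center $c=c_l(x)$. If $t_{i-1}\le\log T$, then $B=t_l$, and the claim follows from (7), (16) and a union bound over centers.

Now suppose $t_{i-1}>\log T$. Then $D_j=D:=T^\eta$ for all $j\ge i$, and $e^B=Te^{t_l-t_{i-1}}$. For each center $c$, put

$$U_c=\{z:g^{S_{i-1}}(c,z)<D^{-3}\}.$$

Call $c$ *touched* if $o$, a played arm, or $\hat a$ lies outside $U_c$.

*Few centers are touched.* Fix an arm $z$ and let $\phi=g^{S_{i-1}}(z,\cdot)$. Then $\|\phi\|^2=r(z,S_{i-1})\le1$. The function $\phi$ vanishes on $S_{i-1}$ and is independent of the later landmarks. So Lemma A.1 gives

$$\mathbb E\sum_{x\in S_l}\phi(x)^2\le e^{t_l-t_{i-1}}.$$

Apply Lemma A.2 with $S=S_l$, $\theta=D^{-3}$ and $\epsilon=D^{-4}$. The expected number of centers $c$ with $z\notin U_c$ is at most $65D^{14}e^{t_l-t_{i-1}}$. There are at most $T+2$ relevant arms, and they are independent of the landmarks. Therefore

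$$\mathbb E\,\#\{\text{touched centers}\}\le D^{15}e^B.\tag{17}$$

*A failure requires a touched center.* If $c_l(x)=c$ and $i\le j\le l$, then (6) and (7) give

$$0\le\bar\psi_{j,x}\le2D^{-3}\quad\text{on }U_c.\tag{18}$$

If $c=c_l(\hat a)$ is untouched, then $\hat a\in U_c$, and so

$$\|\bar\psi_{j,\hat a}\|^2\le\bar\psi_{j,\hat a}(\hat a)+D^{-3}\le3D^{-3}<D^{-2}.$$

No stage of the window is then live, and the window does not fail.

*Being touched is almost independent of $Z$.* Condition on the landmarks, fix $c$, and write $U=U_c$. Split $Z=Z'+Z''$, where $Z'_j=\langle\xi,P_U\bar\psi_j\rangle/s_j$ at live stages and $Z_j'=0$ otherwise.

By (2) and (18), $0\le P_U\bar\psi_j\le2D^{-3}$ at every arm. Using (2) again,

$$\|P_U\bar\psi_j\|^2=\langle P_U\bar\psi_j,\bar\psi_j\rangle=\sum_z\big(H_j(c_j,z)-H_{j-1}(c_j,z)\big)(P_U\bar\psi_j)(z)\le2D^{-3}.$$

Thus $\operatorname{Var}Z_j'\le2/D$. The probability that $|Z'|>1$ for some center is at most $2nJe^{-D/(4J)}\le1/D$.

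The vector $Z''$ has covariance $\preceq I$, since its coordinates come from projections of orthonormal vectors. It is independent of $\xi|_U$, the noise and the seed. These variables determine whether $c$ is touched. Indeed, if $o\notin U$, then $c$ is always touched. If $o\in U$, then $\mu=\xi-\xi(o)$ is known on $U$, and the policy can be simulated until it first names an arm outside $U$.

Since $B\ge\eta^{-2}$, a failure with $|Z'|\le1$ forces $\frac12|Z''|^2>(1+30\eta)B$. By this independence, (16) and (17), the window fails with probability at most $D^{-1}+D^{-12}$. This proves the claim.

**Step 3: conclusion.** Let $l^*$ be the largest right endpoint of a failing window, or $0$ if none fails. The vector with entries $Z_j(\hat a)^2\mathbf 1\{j>l^*\}/(2+80\eta)$ lies in $\mathcal U$. Therefore

$$\sum_{j>l^*}s_j(\hat a)Z_j(\hat a)\le(1+20\eta)\Psi(s(\hat a)).$$

For the remaining stages, use $|s|\le2$, $\mathbb P(l^*=l)\le2l/D_l$, (7) and (G2):

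$$\mathbb E\sum_{j\le l^*}s_j(\hat a)Z_j(\hat a)\le2\sum_l\Big(\frac{2l}{D_l}\;\mathbb E\max_x\sum_{j\le l}Z_j(x)^2\Big)^{1/2}\le C\sum_l\sqrt{\frac{l\,t_l}{D_l}}\le C .$$

Since $\hat a$ is independent of the landmarks, $\mathbb E\Psi(s(\hat a))=\sum_x\mathbb P(\hat a=x)\,\mathbb E\Psi(s(x))$. Combine this with (15) and Lemma B.2. ∎

## E Value of a Budget

*Proof of Theorem 5.2.* The map $\nu\mapsto\mathfrak G_T(x,\nu)$ is continuous on $\mathcal P$. Indeed, the contribution of $\{\kappa\le K\}$ is a polynomial in $\nu$, and (10) bounds the rest uniformly. So the minimum defining $\Gamma_T$ is attained. Theorem 5.1 at a minimizer gives the upper bound on $\mathrm{Val}_T$.

For any law $p$ on $[n]$, define $\nu(p)\in\mathcal P$ by $\nu(p)_x=(1-1/n)p_x+n^{-2}$. Associate to $p$ the set of laws supported on the maximizers of $\mathfrak G_T(\cdot,\nu(p))$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $p$. For $\nu=\nu(p)$,

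$$\sum_x\nu_x\mathfrak G_T(x,\nu)\ge(1-1/n)\max_x\mathfrak G_T(x,\nu)\ge\Gamma_T-1,$$

because $\mathfrak G_T\le2\sqrt{\log n}\le n$. Theorem 4.3 gives the lower bound.

To choose $\nu$ efficiently, we use exponential weights. For any sequence of $K$ gain vectors in $[0,L]^n$, that algorithm produces laws $p^1,\dots,p^K$, each depending only on earlier gains. Their average gain is within $L\sqrt{\log n/(2K)}$ of that of every fixed law [19, Theorem 2.2].

Take $K=\lceil t_J^2\rceil$. In round $k$, draw fresh landmarks from $\nu(p^k)$, compute the schedules, and give arm $x$ the gain

$$\theta^k_x=\sum_js_j(x)\sqrt{2u_j(x)}\in[0,\sqrt{8t_J}].$$

No arms are played, and the average regret is at most $1$.

Let $\hat a$ be the output of any policy, and let $q$ be its law. Theorem 5.1 holds for *every* $\nu\in\mathcal P$. With Lemma B.2 and (9), it gives in each round

$$\mathbb E\sum_xq_x\theta^k_x\ge(1-C\eta)\,\mathbb E\mu_{\hat a}-C_\eta .$$

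Using the regret bound and taking the supremum over policies,

$$\frac1K\sum_k\mathbb E\sum_xp_x^k\theta_x^k\ge(1-C\eta)\mathrm{Val}_T-C_\eta .$$

Replacing $p^k$ by $\nu(p^k)$ costs at most $\sqrt{8t_J}/n\le C_\eta$. Now choose $k$ uniformly and run GRAFT with $\nu(p^k)$ and fresh landmarks. Theorem 4.3, Lemma B.2 and (9) give the stated guarantee. ∎

*Proof of Corollary 6.1.* When $\kappa\le T$, the suprema over $\mathcal V_T$ and $\mathcal V_\infty$ agree. So $\Gamma_T\to\Gamma_\infty$ by (10). For $\sigma=0$ and $T\ge n$, we have $\mathrm{Val}_T=\mathbb E\max_x\mu_x$. Letting $T\to\infty$ in Theorem 5.2 gives

$$\big|\mathbb E\max_x\mu_x-\Gamma_\infty\big|\le C\eta\Gamma_\infty+C_\eta .$$

Subtracting the estimate for the given $T$ and $\sigma$ proves the first claim.

For $\alpha=\log T/\log T'$, condition (3) shows that $\alpha\mathcal V_{T'}\subseteq\mathcal V_T$. Hence $\Gamma_T\ge\sqrt\alpha\,\Gamma_{T'}$, and Theorem 5.2 gives the second claim. ∎

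## F The Lattice Example

*Proof of Proposition 7.1.* Let $\lambda=\log n$ and take $\nu$ uniform. Here $R=O(\lambda)$. We use two standard planar estimates [20], scaled to edge resistance $4\pi$. Torus vertices satisfy $r(x,y)=4\log(1+|x-y|)+O(1)$. The resistance from a vertex to all vertices at distance at least $\rho$ is $2\log\rho+O(1)$, for $\rho$ between $1$ and a quarter of the side length.

Let $x$ be a pendant arm, let $\lambda^5\le k\le n/\lambda^5$, and put $\rho=\sqrt{n/k}$. Locate each pendant arm at its torus vertex. With probability $1-O(\lambda^{-2})$, the first $k$ landmarks have two properties:

- None lies within distance $\rho/\lambda$ of $x$.
- Some $h=\lceil\lambda\rceil$ of them, $y_1,\dots,y_h$, lie within distance $\rho\lambda$ of $x$ and are pairwise at least $\rho/\lambda$ apart.

Indeed, the two balls contain $O(\lambda^{-2})$ and $\Theta(\lambda^2)$ landmarks on average. Two uniform points of the larger ball are too close with probability $O(\lambda^{-4})$.

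The first property and Rayleigh monotonicity give $r(x,\{X_1,\dots,X_k\})\ge\beta\lambda+2\log\rho-O(\log\lambda)$. By the second, this resistance is at most

$$\operatorname{Var}\Big(\mu_x-\frac1h\sum_i\mu_{y_i}\Big)=\frac1h\sum_ir(x,y_i)-\frac1{2h^2}\sum_{i,j}r(y_i,y_j)=\beta\lambda+2\log\rho+O(\log\lambda).$$

Therefore

$$\mathbb E\big|r(x,\{X_1,\dots,X_k\})-\beta\lambda-\log(n/k)\big|=O(\log\lambda).\tag{19}$$

For a torus arm, the same holds without the term $\beta\lambda$.

For the upper bound, the indices $k\le\lambda^5$ and $k>n\lambda^5$ contribute $o(\lambda)$ to $\mathfrak G_T$. The latter claim uses $\mathbb E\kappa=n$. By (19), the middle range $(\lambda^5,n/\lambda^5]$ has total drop $\lambda$, and the late range $(n/\lambda^5,n\lambda^5]$ has total drop at most $\beta\lambda$, both up to errors of mean $O(\log\lambda)$. Condition (3) allows total weight at most $(\alpha+o(1))\lambda$ on the late range and $(1+o(1))\lambda$ on both ranges together. By Cauchy–Schwarz, every arm satisfies

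$$\mathfrak G_T(x,\nu)\le\sqrt2\,\lambda\max_{0\le s\le\alpha}\big(\sqrt{1-s}+\sqrt{\beta s}\big)+o(\lambda).$$

Theorem 5.1 gives the upper bound on $\mathrm{Val}_T$.

For the lower bound with $\beta>0$, take instead $\nu=\nu(p)$ as in Appendix E, with $p$ uniform on the pendant arms. Landmark locations are still uniform on the torus, so (19) is unchanged, and the pendant arms have mass $1-o(1)$.

Fix $s=0$ or $0<s<\alpha$. Cut the middle range into blocks of logarithmic length $\Delta$, where $\log\lambda\ll\Delta\ll\log T$. Leave the first $\lceil3/(1-s)\rceil$ blocks empty. Give weight $(1-s)\Delta$ to each other block and weight $s\lambda$ to the late range. Within each, spread the weight in proportion to $d_k(x)$.

For large $n$ this satisfies (3). It suffices to check windows $[a,b]$ that start after the empty blocks. If such a window stays in the middle range, its weight exceeds $\log(b/a)$ by at most $2\Delta$. If it reaches the late range, the excess is at most $s\log a+2\Delta$. Both are at most $\log\min(a,T)$.

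By (19), the expected gain is $\sqrt2\,\lambda(\sqrt{1-s}+\sqrt{\beta s})-o(\lambda)$. Apply Theorem 4.3, let $\eta\to0$, and optimize over $s$. ∎
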